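# The Frontier of Horizon-Free Lower Bounds in Smooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical $n^{-1/2}$ lower bound for stochastic convex optimization uses a different hard problem for each horizon $n$. We determine which error curves one random problem can force on every algorithm at all large horizons. Let $h$ be positive and eventually nondecreasing. For smooth convex objectives on $\ell_2$, the curve $1/(h(n)\sqrt n)$ can be forced if and only if
$$\sum_{j\ge1}h(2^j)^{-2}<\infty .$$
Otherwise the raw iterate of SGD already gets below it. On $\mathbb R^d$, the curve can be forced if and only if $\log h(n)/\sqrt{\log n}\to\infty$. For $h(n)=e^{a\sqrt{\log n}}$, the optimal probability of getting below the curve is $\exp(-da^2/4+O_d(1+a))$. In particular, in each finite dimension, one algorithm beats $n^{-1/2}$ by every power of $\log n$, on every instance, at a set of times of logarithmic density one.

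## 1 Introduction

Given noisy gradients $G$ of a smooth convex function $f$, stochastic gradient descent (SGD) computes
$$x_{t+1}=x_t-\eta_tG(x_t,\xi_t).\tag{1}$$
With stepsizes tuned to a horizon $n$, it reaches error $O(n^{-1/2})$. With an instance tuned to the same horizon, an adversary shows that no algorithm does better. Both players in this game know $n$.

Li, Chen and Wang [10] withhold the horizon from the schedule. For eventually nondecreasing $h(n)=o(\sqrt n)$, they show that one deterministic schedule can keep the error of (1) within $O(h(n)/\sqrt n)$ at all times exactly when $\sum_jh(2^j)^{-2}<\infty$.

We withhold the horizon from the adversary. An indefinite run takes place on a single problem, and a problem that is hard after $n$ queries may be easy after $n^2$. We ask for which $h$ one random instance keeps every algorithm above
$$b_h(n):=\frac1{h(n)\sqrt n}$$
at all large $n$. We call such profiles *enforceable*.

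### 1.1 Contributions

**Theorem 1.1 (Enforceable profiles, informal).** *Let $h$ be positive and eventually nondecreasing.*

1. *On $\ell_2$, $h$ is enforceable if and only if $\sum_jh(2^j)^{-2}<\infty$.*
2. *On $\mathbb R^d$, $h$ is enforceable if and only if $\log h(n)/\sqrt{\log n}\to\infty$.*

The series in [10] describes a limitation of one method. By the first statement, the same series is also an information-theoretic threshold for all methods. SGD can stay below a multiple of $h(n)/\sqrt n$ exactly when an adversary can keep every algorithm above $1/(h(n)\sqrt n)$. We also find the sharp constant in this threshold (Corollary 2.5).

The frontier of [10] is the same in every dimension, but the adversary's is not. In finite dimension, no polylogarithmic profile is enforceable. At the critical scale $e^{a\sqrt{\log n}}$, the probability of escaping the lower bound has a Gaussian tail in $a$, with exact exponent $d/4$.

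### 1.2 Related works

The fixed-horizon lower bound is due to Nemirovski and Yudin [11]; see also Agarwal et al. [1]. Zhu et al. [15] show that unusually small error on one function entails large error on a nearby function. That second function depends on the horizon.

Lower bounds for one distribution at infinitely many sample sizes appear in learning theory in the work of Antos and Lugosi [2]. For stochastic convex optimization, the closest work is by Hinder and Jiang [6]. They obtain an asymptotic lower bound by nesting hard problems for larger and larger budgets inside one one-dimensional instance. Our finite-dimensional lower bound also uses nesting. We require hardness at every large horizon, and our algorithm shows that this requirement changes the rate. For the last iterate of SGD, anytime and almost sure lower bounds are given by Kornowski and Shamir [8] and Ou, Paudice and Wang [12]. These bound the limit superior of the normalized error.

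The closest results on the limit inferior are by Siegel and Wojtowytsch [13]. They characterize the decay of convex gradient flows in Hilbert space by integrability, and find a stricter condition in finite dimension. Their lower bounds concern particular dynamics. We are not aware of an earlier characterization for arbitrary algorithms with a stochastic gradient oracle.

Several of our tools are standard. The infinite-dimensional instance combines a smoothed maximum of affine functions [5, 11], random hidden directions [14], and an oracle that reveals directions gradually, as in [3]. The localization routine is a noisy version of rounding by cutting planes [4, 11].

### 1.3 Technical overview

On $\ell_2$, the adversary hides orthonormal directions and reveals at most one per query. Keeping the error at level $b(n)$ for one more step uses a coordinate of the minimizer of size $b(n)/\sigma$, where $\sigma$ is the noise level. A bound on the norm of the minimizer therefore becomes a bound on $\sum b(n)^2$.

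On $\mathbb R^d$, the scarce resource is volume. After $n$ queries, an algorithm can locate the sublevel set of height about $n^{-1/2}$. It can then pick a random point near that set and optimize over a ball of radius $e^{-H}$ around it. This gains a factor $e^{H}$ provided the ball meets a correspondingly deeper sublevel set. To prevent the gain, the adversary must remove a constant fraction of the volume every $O(H)$ dyadic epochs. The $e^{-H}$-neighborhoods of the sublevel sets can lose only about $dH$ in log-volume altogether. The adversary therefore needs $dH^2\gtrsim\log n$. Shrinking the ball in several stages gives the sharp exponent.

## 2 Preliminaries

Fix $L,R,\sigma>0$, and let $\mathcal H$ be $\mathbb R^d$ or $\ell_2$, with closed unit ball $\mathbb B$. We use the problem class of [10], with the initial point at the origin.

**Definition 2.1.** An *instance* on $\mathcal H$ consists of:

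1. a convex $L$-smooth function $f:\mathcal H\to\mathbb R$ with a minimizer in $R\mathbb B$ and minimum value $f^*$;
2. an oracle $G(x,\xi_t)$ with independent seeds such that, for every $x$ and $t$, the noise $Z=G(x,\xi_t)-\nabla f(x)$ satisfies $\mathbb EZ=0$ and $\mathbb E\exp(\|Z\|^2/\sigma^2)\le e$.

Jensen's inequality gives $\mathbb E\|Z\|^2\le\sigma^2$. Our algorithms need only this variance bound.

An *algorithm* is any measurable, possibly randomized rule that chooses queries using earlier oracle responses. After $n$ responses it reports a point $x_n$, which need not be a query. Write $\Delta_n=f(x_n)-f^*$.

A deterministic instance cannot be hard for every algorithm, since some algorithm simply reports its minimizer. The adversary therefore chooses a *prior* $\pi$, meaning a probability distribution on a measurably parametrized family of instances. The instance is drawn once, and the algorithm may depend on $\pi$.

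**Definition 2.2.** A *profile* is an eventually nondecreasing function $h:\mathbb N_+\to(0,\infty)$. Its *escape probability* is
$$\operatorname{esc}_{\mathcal H}(h):=\inf_\pi\ \sup_{\text{algorithms}}\ \limsup_{n\to\infty}\ \mathbb P\bigl(\Delta_n\le b_h(n)\bigr).$$
The profile is *enforceable* on $\mathcal H$ if $\operatorname{esc}_{\mathcal H}(h)=0$.

The upper and lower logarithmic densities of $F\subset\mathbb N_+$ are the upper and lower limits of $(\log N)^{-1}\sum_{n\le N,\,n\in F}1/n$.

**Theorem 2.3 (Frontier on $\ell_2$, formal).** *Let $h$ be a profile.*

1. *If $\sum_jh(2^j)^{-2}<\infty$, then $\operatorname{esc}_{\ell_2}(h)=0$. Moreover, there is a prior, with identically distributed seeds and bounded noise, under which every algorithm almost surely has $\Delta_n>b_h(n)$ for all large $n$.*
2. *If the series diverges, then $\operatorname{esc}_{\ell_2}(h)=1$. Moreover, there is a deterministic schedule for (1) such that, on every instance, $\{n:\Delta_n\le b_h(n)\}$ almost surely has upper logarithmic density one.*

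**Theorem 2.4 (Frontier on $\mathbb R^d$, formal).** *Let $h$ be a profile, and put*
$$a=\liminf_{n\to\infty}\frac{\log h(n)}{\sqrt{\log n}}\in[0,\infty].$$

1. *We have $e^{-4da^2}\le\operatorname{esc}_{\mathbb R^d}(h)\le2e^{-da^2/4}$. Thus $h$ is enforceable if and only if $a=\infty$.*
2. *If $\log h(n)/\sqrt{\log n}$ converges to $a<\infty$, then $\operatorname{esc}_{\mathbb R^d}(h)\ge\exp(-da^2/4-C_d(1+a))$, where $C_d$ depends only on $d$.*
3. *If $\log h(n)=o(\sqrt{\log n})$, there is an algorithm such that, on every instance, $\{n:\Delta_n\le b_h(n)\}$ almost surely has logarithmic density one.*

Section 3 constructs the priors and Section 4 constructs the algorithms. The same tools give an exact constant for the Bayes risk $r_\pi(n):=\inf_{\text{algorithms}}\mathbb E\Delta_n$. The proof is in Appendix A.

**Corollary 2.5.** *On $\ell_2$,*
$$\lim_{n_0\to\infty}\ \sup_\pi\ \sum_{n\ge n_0}r_\pi(n)^2=\sigma^2R^2 .$$

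As an example, one prior on $\ell_2$ forces the error $n^{-1/2}(\log n)^{-1/2-\varepsilon}$, while no prior forces $(n\log n)^{-1/2}$. On $\mathbb R^d$, the profile $\exp((\log n)^\gamma)$ is enforceable exactly when $\gamma>1/2$. Taking $\gamma=1/3$ in Theorem 2.4(3) gives the last claim of the abstract.

## 3 Sufficiency of the two conditions

### 3.1 Hidden directions in $\ell_2$

Let $\beta_1\ge\beta_2\ge\dots\ge0$ satisfy $\sum_i\beta_i^2\le\sigma^2R^2$. Choose a decreasing sequence $\delta_i>0$ and integers $d_i$ with
$$\sigma R\delta_i+\frac{\sigma^2\delta_i^2}{L}\le\frac{\sigma^2}{Li},\qquad d_i\ge2^i\delta_i^{-2}.\tag{2}$$
Write $\ell_2=\bigoplus_i\mathbb R^{d_i}$. Draw $e_i$ uniformly from the unit sphere of the $i$th block, independently over $i$. With $\Sigma=\{p:p_i\ge0,\ \sum_{i\ge1}p_i\le1\}$, define
$$f(x)=\max_{p\in\Sigma}\Bigl\{\sum_ip_i\bigl(\beta_i-\sigma\langle e_i,x\rangle\bigr)-\frac{\sigma^2}{L}\|p\|^2\Bigr\}+\frac L4\operatorname{dist}(x,R\mathbb B)^2.\tag{3}$$

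Let $p(x)$ be the maximizer, and set $p_0(x)=1-\sum_{i\ge1}p_i(x)$ and $e_0=0$. The oracle uses a uniform seed to draw an index $I$ with probabilities $(p_i(x))_{i\ge0}$. It returns
$$-\sigma e_I+\tfrac L2\bigl(x-\Pi_{R\mathbb B}x\bigr),$$
where $\Pi$ denotes the metric projection.

**Lemma 3.1.** *These instances satisfy Definition 2.1, with $\|Z\|\le\sqrt2\sigma$. For every algorithm and all $n,m\ge1$,*
$$\mathbb P\Bigl(\Delta_n<\beta_{n+2m}-\frac{2\sigma^2}{Lm}\Bigr)\le2^{-m}.$$

The sampling probabilities depend on directions that have not yet been revealed. Appendix B.1 controls this leak by a monotonicity argument.

### 3.2 Nested intervals in $\mathbb R^d$

Fix an integer $M\ge2$ and a number $\lambda>(\log M)/d$. Put $r_k=Rd^{-1/2}e^{-\lambda(k+d)}$, and let $I_k=[0,r_k]$ for $-d<k\le0$.

For $k\ge1$, divide $I_{k-d}$ into $M$ equal cells and select one uniformly, independently of earlier choices. Let $I_k$ be the closed interval of length $r_k$ centered in that cell. Its distance from the ends of the cell is
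$$\kappa_k=\tfrac12(e^{d\lambda}/M-1)r_k>0.$$

Let $x^{(k)}$ be the coordinate of $x$ whose index is congruent to $k$ modulo $d$. Let $\psi(u)=u^2/2$ on $[0,1]$ and $\psi(u)=u-1/2$ for $u\ge1$. Define
$$f(x)=\sum_{k\ge1}\mu_k\kappa_k\,\psi\Bigl(\frac{\operatorname{dist}(x^{(k)},I_k)}{\kappa_k}\Bigr),\qquad\mu_k=\mu_0e^{-\lambda k^2/2},\tag{4}$$
where $\mu_0>0$ is chosen so that $\sum_{k\ge1}\mu_k/\kappa_k\le L$. The oracle adds independent centered Gaussian noise of variance $\nu^2=\sigma^2/(4d)$ to each coordinate of $\nabla f$.

**Lemma 3.2.** *These instances satisfy Definition 2.1. For every $a'>2\sqrt\lambda$ and every algorithm,*
$$\limsup_{n\to\infty}\mathbb P\bigl(\Delta_n\le n^{-1/2}e^{-a'\sqrt{\log n}}\bigr)\le1/M.$$

The proof is in Appendix B.2.

### 3.3 Proof of sufficiency

*Proof of Theorem 2.3(1).* By Cauchy condensation, $\sum_jh(2^j)^{-2}$ and $\sum_nb_h(n)^2$ converge together. Hence $\tilde b(n)=b_h(n)+3\sigma^2/(Ln)$ is square-summable and eventually nonincreasing. Put $\beta_i=\tilde b(\max\{n_0,\lceil i/3\rceil\})$. Then
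$$\sum_i\beta_i^2=3n_0\tilde b(n_0)^2+3\sum_{n>n_0}\tilde b(n)^2\longrightarrow0\qquad(n_0\to\infty).$$
So $\beta$ meets the requirements of Section 3.1 for large $n_0$. Lemma 3.1 with $m=n$ gives $\mathbb P(\Delta_n\le b_h(n))\le2^{-n}$ for $n\ge n_0$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of the upper bound in Theorem 2.4(1).* We may assume $e^{da^2/4}>2$. For any integer $2\le M<e^{da^2/4}$, choose $\lambda>(\log M)/d$ and $a'$ with $2\sqrt\lambda<a'<a$. Eventually $h(n)\ge e^{a'\sqrt{\log n}}$, so Lemma 3.2 gives $\operatorname{esc}_{\mathbb R^d}(h)\le1/M$. If $a<\infty$, the largest such $M$ is at least $e^{da^2/4}/2$. If $a=\infty$, let $M\to\infty$. ∎

## 4 Necessity of the two conditions

### 4.1 SGD in $\ell_2$

We use a standard inequality; see Lan [9]. Appendix C.1 includes its short proof.

**Lemma 4.1.** *Let $Q$ be closed and convex, let $y_0,u\in Q$, and let $y_{t+1}=\Pi_Q(y_t-\eta_tG(y_t,\xi_t))$. If the stepsizes are deterministic and $0\le L\eta_t\le\chi<1$, then*
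$$2\sum_{t<T}\eta_t\,\mathbb E[f(y_{t+1})-f(u)]\le\|y_0-u\|^2+\frac{\sigma^2}{1-\chi}\sum_{t<T}\eta_t^2.$$
*In particular, if $\|y_0-u\|\le D$ and $\eta_t=D/(\sigma\sqrt T)\le1/(2L)$, the average $\bar y$ of $y_1,\dots,y_T$ satisfies $\mathbb Ef(\bar y)-f(u)\le3D\sigma/(2\sqrt T)$.*

*Proof of Theorem 2.3(2).* Write $b=b_h$ and $B_n=\sum_{k\le n}b(k)^2$, so $B_n\to\infty$. Choose
$$\eta_{n-1}=\frac{b(1)}{2L}\cdot\frac{b(n)}{B_n}\le\frac1{2L},\qquad\theta_n=\frac{b(n)^2}{B_n}.$$
The Abel–Dini theorem gives $\sum b(n)^2/B_n^2<\infty$ and $\sum\theta_n=\infty$. By Markov's inequality and Lemma 4.1 with $Q=\ell_2$,
$$\sum_n\theta_n\mathbb P(\Delta_n>b(n))\le\sum_n\frac{b(n)}{B_n}\mathbb E\Delta_n\le C,\tag{5}$$
where $C$ does not depend on the instance. Thus (5) also holds under every prior. It follows that $\liminf_n\mathbb P(\Delta_n>b(n))=0$, and the escape probability is one.

On a fixed instance, (5) shows that $F=\{n:\Delta_n>b(n)\}$ satisfies $\sum_{n\in F}\theta_n<\infty$ almost surely. The sequence $n\theta_n=1/(h(n)^2B_n)$ is eventually nonincreasing. If $F$ had positive lower logarithmic density, summation by parts would give constants $c>0$ and $C'$ with
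$$\sum_{n\le N,\,n\in F}\theta_n\ge c\sum_{n\le N}\theta_n-C'\to\infty.$$
Hence $F$ has lower logarithmic density zero. ∎

### 4.2 Core tool: locating a sublevel set

For the rest of this section, $\mathcal H=\mathbb R^d$. Replacing $f(x)$ by $f(Rx)$, we assume $R=1$. For a convex body $Q\subset\mathbb B$, write
$$K_Q(t)=\{x\in Q:f(x)\le\min_Qf+t\},\qquad K(t)=K_{\mathbb B}(t).$$
Set $\varepsilon_j=j^32^{-j/2}$ and $\tau_j=1/\log j$.

**Lemma 4.2.** *Let $j$ be sufficiently large, and let $Q\subset\mathbb B$ be a convex body of diameter at most $2r\le2$. There is a procedure $\mathrm{Locate}_j(Q,r)$ that uses at most $2^j/j$ queries and returns a point $w$ and a convex body $P\subset Q$. Conditionally on the past, with probability $1-O(1/j)$,*
$$w\in K_Q(r\varepsilon_j)\subset P,\qquad K_Q(6r\varepsilon_j)\text{ contains a translate of }(1-2\tau_j)P.\tag{6}$$
*The threshold for $j$ and the implied constant depend only on $d,L,\sigma$.*

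The proof is in Appendix C.2. A call is *correct* if (6) holds.

**Algorithm 1 (epoch $j$, with $q$ stages and depth $H>0$).**

1. Set $\rho_i=e^{-iH/q}$ for $0\le i\le q$, and $Q_0=\mathbb B$.
2. For $i=1,\dots,q$:
   - obtain a body $P_i$ from $\mathrm{Locate}_j(Q_{i-1},\rho_{i-1})$;
   - draw $z_i$ uniformly from $P_i+\rho_i\mathbb B$;
   - set $Q_i=\mathbb B\cap(z_i+\rho_i\mathbb B)$.
3. Let $\hat x_j$ be the point returned by $\mathrm{Locate}_j(Q_q,\rho_q)$.

Each $Q_i$ is almost surely a convex body. For fixed $q$ and large $j$, the calls fit within queries $2^{j-1}+1,\dots,2^j$. We report $\hat x_j$ at all times $2^j\le n<2^{j+1}$. In epochs where Algorithm 1 is not run, we report the origin.

Define the success event
$$\mathcal S_j=\{f(\hat x_j)-f^*\le2e^{-H}\varepsilon_j\}.$$
For large $j$, this event implies $\Delta_n\le b_h(n)$ for all $2^j\le n<2^{j+1}$, provided that
$$e^H\ge3j^3h(2^{j+1}).\tag{7}$$

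### 4.3 One stage: the frontier

**Lemma 4.3.** *Run Algorithm 1 with $q=1$ and a common depth $H$ in epochs $J<j\le2J$. Suppose $H\to\infty$ and $H=O(\sqrt J)$ as $J\to\infty$. On each instance there are deterministic numbers $\zeta_j\le\mathbb P(\mathcal S_j\mid\text{past})$ such that, uniformly over instances,*
$$\frac1J\sum_{j=J+1}^{2J}\zeta_j\ge(1-o(1))\exp\Bigl(-\frac{2dH^2}{J\log2}\Bigr).$$

*Proof.* Put $\rho=e^{-H}$ and $V(t)=\operatorname{vol}(K(t)+\rho\mathbb B)$. If the first call is correct, then $P_1+\rho\mathbb B$ contains $K(\rho\varepsilon_j)+\rho\mathbb B$ and has volume at most $(1-2\tau_j)^{-d}V(6\varepsilon_j)$. If $z_1\in K(\rho\varepsilon_j)+\rho\mathbb B$, then $Q_1$ meets $K(\rho\varepsilon_j)$, and a correct second call gives $\mathcal S_j$. We may therefore take
$$\zeta_j=(1-o(1))\frac{V(\rho\varepsilon_j)}{V(6\varepsilon_j)}.$$

Let $m=\lceil2\log_2(48e^H)\rceil$. For large $J$ we have $m\le J$, and hence $6\varepsilon_{j+m}\le48\cdot2^{-m/2}\varepsilon_j\le\rho\varepsilon_j$. Every value of $V$ lies between $\operatorname{vol}(\rho\mathbb B)$ and $\operatorname{vol}((1+\rho)\mathbb B)$. With $W_j=\log V(6\varepsilon_j)$, telescoping gives
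$$\sum_{j=J+1}^{2J}\log\frac{V(6\varepsilon_j)}{V(\rho\varepsilon_j)}\le\sum_{i=1}^m(W_{J+i}-W_{2J+i})\le md\log(1+e^H).$$
The right side is $(1+o(1))2dH^2/\log2$. Jensen's inequality completes the proof. ∎

*Proof of the lower bound in Theorem 2.4(1), and of part (3).* In the block $J<j\le2J$, take
$$H=\log\bigl(24J^3\max\{1,h(2^{2J+1})\}\bigr),$$
which satisfies (7).

Suppose $a<\infty$. Take a sequence of $n$ attaining the limit inferior, and for each one take the largest $J$ with $2^{2J+1}\le n$. Monotonicity of $h$ gives $H^2\le(a^2+o(1))\,2J\log2$. Pass to a subsequence whose blocks are disjoint, and run Algorithm 1 in these blocks. Under every prior, Lemma 4.3 provides an epoch in each block with $\mathbb P(\mathcal S_j)\ge e^{-4da^2}-o(1)$. This proves the lower bound.

For part (3), use all sufficiently large powers of two as values of $J$. Now $H=o(\sqrt J)$, so the Cesàro averages of $\mathbb P(\mathcal S_j\mid\text{past})$ tend to one. By the strong law for bounded martingale differences, the fraction of successful epochs tends to one almost surely. Each epoch has logarithmic weight $\log2+o(1)$, which proves the density statement. ∎

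### 4.4 Several stages: the sharp exponent

With several stages, each smaller ball gives more accurate information before the next random choice. To measure this gain, we follow the widths of the sublevel sets.

For a convex body $K$, let $\omega_k(K)$ be the largest radius of a $k$-dimensional Euclidean ball contained in $K$. Define
$$u_k(t)=-\log\omega_k(K(e^{-t})),\qquad s_j=\log(1/\varepsilon_j).$$
Each $u_k$ is finite, nonnegative and nondecreasing. For subsets of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

**Lemma 4.4.** *For fixed $q$ and large $j$, Algorithm 1 satisfies $\mathbb P(\mathcal S_j)\ge\exp(-C_dq-\Lambda_j)$ on every instance, where*
$$\Lambda_j=\sum_{k=1}^d\bigl|\{v\in[0,H]:u_k(s_j+v-H/q-2)<v\le u_k(s_j+H)\}\bigr|.\tag{8}$$

The proof is in Appendix C.3. Each $u_k$ crosses a level $v$ only once, so that level contributes to $\Lambda_j$ in only a short range of epochs.

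*Proof of Theorem 2.4(2).* Put
$$q=\lceil a+1\rceil,\qquad A=(a+1)\sqrt{\log2},\qquad\bar A=(1+1/q)A\le(a+2)\sqrt{\log2}.$$
Use depth $H_j=A\sqrt j$ in every large epoch $j$. Then (7) holds eventually.

Fix $0<\gamma<\frac12\log2$. The increments of $\phi_j=s_j-H_j/q$ tend to $\frac12\log2$, so they are at least $\gamma$ from some index $j_1$ on.

Fix $k$ and $v\ge0$. Let $\mathcal J$ be the set of epochs from $j_1$ on in which $v$ belongs to the $k$th set in (8). Suppose $\mathcal J$ is nonempty, with least element $j$. For each $j'\in\mathcal J$,
$$u_k(\phi_{j'}+v-2)<v\le u_k(\phi_j+\bar A\sqrt j).$$
Monotonicity of $u_k$ gives $\gamma(j'-j)<\bar A\sqrt j+2-v$. Since $\gamma<1$,
$$\sum_{j'\in\mathcal J}\frac1{j'}\le\frac{\bar A\sqrt j-(v-3)}{\gamma j}.$$
This is always at most $(\bar A+3)/\gamma$. For $v\ge4$, maximizing over $j$ bounds it by $\bar A^2/(4\gamma(v-3))$.

Only levels $v\le A\sqrt J$ contribute up to epoch $J$. Integrating over $v$ and summing over $k$ gives
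$$\sum_{j=j_1}^J\frac{\Lambda_j}j\le\frac{d\bar A^2}{8\gamma}\log J+O(1),$$
uniformly over instances. Average over any prior and let $\gamma\uparrow\frac12\log2$. This yields
$$\liminf_j\mathbb E\Lambda_j\le d(a+2)^2/4.$$
By Lemma 4.4 and Jensen's inequality,
$$\limsup_j\mathbb P(\mathcal S_j)\ge\exp\bigl(-C_dq-d(a+2)^2/4\bigr).$$
Enlarging $C_d$ gives the claim. ∎

## 5 Conclusion

No single prior sustains the minimax rate $n^{-1/2}$ at all horizons. On $\ell_2$, the adversary must give up a reciprocal-square-summable profile, and SGD is optimal among all algorithms in extracting this loss. On $\mathbb R^d$, the critical loss is $\exp(\Theta(\sqrt{\log n/d}))$.

The finite-dimensional statements are asymptotic for fixed $d$, and Algorithm 1 is not designed to be practical. Its analysis leaves a term $O_d(1+a)$ in the logarithm of the escape probability. It also remains open whether the frontier on $\ell_2$ changes when each oracle response must be the gradient of an i.i.d. convex loss.

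## AI use statement

The results, proofs and text of this paper were produced by an AI model.

## Reproducibility statement

All proofs appear in the text or the appendices. They have not been checked by a proof assistant.

## References

[1] A. Agarwal, P. L. Bartlett, P. Ravikumar and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory* 58, 2012.

[2] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning* 30, 1998.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

[4] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[5] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

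[6] O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.

[7] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[8] G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

[9] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.* 133, 2012.

[10] R. Li, K. Chen and T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.

[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] W. Ou, A. Paudice and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

[13] J. W. Siegel and S. Wojtowytsch. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610, 2023.

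[14] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[15] Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.

## A Deferred proof from Section 2

*Proof of Corollary 2.5.* Fix $\chi\in(0,1/2)$. The last part of Lemma 4.1 gives $r_\pi(n)=O(n^{-1/2})$ uniformly in $\pi$. Hence, for large $n_0$, we have $Lr_\pi(n)/\sigma^2\le\chi$ for all $\pi$ and all $n\ge n_0$.

Run SGD with $\eta_{n-1}=r_\pi(n)/\sigma^2$ for $n_0\le n\le N$ and zero stepsizes otherwise. Put $S=\sum_{n=n_0}^Nr_\pi(n)^2$. Since $\mathbb E\Delta_n\ge r_\pi(n)$, Lemma 4.1 gives
$$2S\le\sigma^2R^2+\frac{S}{1-\chi}.$$
Thus $S\le\sigma^2R^2(1-\chi)/(1-2\chi)$ for every $N$. Since $\chi$ is arbitrary, the upper bound follows.

For the lower bound, fix $n_0$. Apply Lemma 3.1 with $\beta_i=\sigma R/\sqrt N$ for $i\le N$, with $\beta_i=0$ afterwards, and with $m=\lceil N^{3/4}\rceil$. As $N\to\infty$, we get $r_\pi(n)\ge(1-o(1))\sigma R/\sqrt N$ uniformly for $n\le N-2m$. Therefore $\sum_{n\ge n_0}r_\pi(n)^2\ge(1-o(1))\sigma^2R^2$. ∎

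## B Proofs for sufficiency

### B.1 Proof of Lemma 3.1

*Step 1: The objective.* Put $c_i(x)=\beta_i-\sigma\langle e_i,x\rangle$, so that $c(x)\in\ell_2$. The set $\Sigma$ is closed and convex in $\ell_2$. Completing the square in (3) gives
$$p(x)=\Pi_\Sigma\Bigl(\frac{L\,c(x)}{2\sigma^2}\Bigr),\qquad p_i(x)=\frac L{2\sigma^2}(c_i(x)-\vartheta)_+,\tag{9}$$
where $\vartheta\ge0$ is the least threshold for which $\sum_{i\ge1}p_i\le1$.

The first term of (3) is convex, with gradient $-\sigma\sum_ip_i(x)e_i$. This gradient is $L/2$-Lipschitz because projections are nonexpansive. The second term is convex and $L/2$-smooth. So $f$ is convex and $L$-smooth, and the oracle is unbiased. Also $f\ge0$, and $f$ vanishes at $\sum_i\beta_ie_i/\sigma\in R\mathbb B$.

*Step 2: The noise.* Let $s=\sum_{i\ge1}p_i^2\le1$. Then $\|Z\|^2/\sigma^2$ equals $1-2p_I+s$ when $I\ge1$ and equals $s$ when $I=0$. In both cases it is at most 2.

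For $i\ge1$ we have $1+2p_i\le1+2\sqrt s\le2+s$, and so
$$e^{-2p_i}\le\frac1{1+2p_i}\le1-\frac{2p_i}{2+s}.$$
It follows that
$$\mathbb Ee^{\|Z\|^2/\sigma^2}\le e^{1+s}\Bigl(p_0+\sum_{i\ge1}p_ie^{-2p_i}\Bigr)\le e^{1+s}\,\frac{2-s}{2+s}\le e.$$

*Step 3: Unrevealed directions.* Fix $i\ge1$. Let $\mathcal E_i$ be the event that index $i$ is not drawn in the first $n$ queries and that $\langle e_i,x_n\rangle>\delta_i\|x_n\|$.

Consider a second oracle, obtained by deleting index $i$ from the maximum in (3). At any query, its threshold in (9) is at most the original threshold. Its probabilities therefore satisfy $p'_k\ge p_k$ for $k\notin\{0,i\}$. The same holds for $k=0$: if $p_0>0$, both thresholds vanish and $p'_0=p_0+p_i$.

Condition on all directions and on the algorithm's internal randomness. An index sequence that avoids $i$ produces the same responses and the same $x_n$ under both oracles. Each such sequence is at least as likely under the second oracle. Hence $\mathbb P(\mathcal E_i)\le\mathbb P'(\mathcal E_i)$.

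Under the second oracle, $x_n$ is independent of $e_i$. For fixed $x$ we have $\mathbb E\langle e_i,x\rangle^2\le\|x\|^2/d_i$. Chebyshev's inequality and (2) give $\mathbb P(\mathcal E_i)\le2^{-i}$.

*Step 4: The error.* With probability at least $1-2^{-m}$, no $\mathcal E_i$ with $i>m$ occurs. At least $m$ indices in $(m,n+2m]$ have not been drawn. In (3), put weight $1/m$ on $m$ of them. With $D=\operatorname{dist}(x_n,R\mathbb B)$, this gives
$$\Delta_n\ge\beta_{n+2m}-\sigma\delta_m(R+D)-\frac{\sigma^2}{Lm}+\frac L4D^2.$$
Now use $LD^2/4-\sigma\delta_mD\ge-\sigma^2\delta_m^2/L$ and (2). ∎

### B.2 Proof of Lemma 3.2

The $k$th term of (4) is nonnegative, convex and $(\mu_k/\kappa_k)$-smooth, with gradient norm at most $\mu_k$. Hence $f$ is convex and $L$-smooth. In each coordinate the intervals are nested and lie in $[0,R/\sqrt d]$. Their intersections define a point of $R\mathbb B$ at which $f=0$. The noise satisfies
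$$\mathbb Ee^{\|Z\|^2/\sigma^2}=(1-1/(2d))^{-d/2}\le\sqrt2.$$

Given $n$, let $k$ be the least positive integer with $\sqrt n\,\mu_k\le1/k$. Then $k=(1+o(1))\sqrt{(\log n)/\lambda}$. For large $n$, minimality gives $\sqrt n\,\mu_{k-1}>1/k$. Since $\mu_k\ge e^{-\lambda k}\mu_{k-1}$, there is a constant $c>0$ with
$$\frac{\sqrt n\,\mu_k\kappa_k}2\ge\frac{c\,e^{-2\lambda k}}k=\exp\bigl(-(2\sqrt\lambda+o(1))\sqrt{\log n}\bigr).$$
For large $n$, the event in the lemma therefore implies $\Delta_n<\mu_k\kappa_k/2$. This forces $x_n^{(k)}$ into the interior of the cell selected at step $k$.

Suppose the oracle used only the first $k-1$ terms of (4). Given the earlier selections, $x_n$ would be independent of selection $k$. It would hit the interior of the selected cell with probability at most $1/M$.

The true and truncated gradients differ everywhere by at most $\sum_{l\ge k}\mu_l=O(\mu_k)$. Fix all selections. By the chain rule, the relative entropy between the two laws of the first $n$ responses and the algorithm's randomness is $O(n\mu_k^2/\nu^2)=O(k^{-2})$. Pinsker's inequality, averaged over the selections, bounds the true probability by $1/M+O(1/k)$. ∎

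## C Proofs for necessity

We use John's theorem [7]: for every convex body $P\subset\mathbb R^d$, there are a point $c$ and an origin-centered ellipsoid $E$ with $c+E\subset P\subset c+dE$.

### C.1 Proof of Lemma 4.1

Consider a step from $y$ to $y^+$, with response $G=\nabla f(y)+Z$. Smoothness and convexity give
$$f(y^+)-f(u)\le\langle\nabla f(y),y^+-u\rangle+\tfrac L2\|y^+-y\|^2.$$
The projection inequality gives
$$2\eta\langle G,y^+-u\rangle\le\|y-u\|^2-\|y^+-u\|^2-\|y^+-y\|^2.$$
Combine these with $-2\eta\langle Z,y^+-y\rangle\le(1-\chi)\|y^+-y\|^2+\eta^2\|Z\|^2/(1-\chi)$. The result is
$$2\eta(f(y^+)-f(u))\le\|y-u\|^2-\|y^+-u\|^2+2\eta\langle Z,u-y\rangle+\frac{\eta^2\|Z\|^2}{1-\chi}.$$
Take expectations and sum over the steps. The last assertion follows from convexity, with $\chi=1/2$. ∎

### C.2 Proof of Lemma 4.2

Write $\varepsilon=\varepsilon_j$ and $\tau=\tau_j$. Since $\mathbb B$ contains a minimizer, $\|\nabla f\|\le2L$ on $\mathbb B$.

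*Step 1: A reference point.* Run averaged projected SGD on $Q$ for $\lfloor2^{j-1}/j\rfloor$ steps, as in Lemma 4.1 with $D=2r$. Call its output $w$. By Markov's inequality, $w\in K_Q(r\varepsilon)$ except with probability $O(j^{-5/2})$.

*Step 2: Testing a point.* Let $y\in Q$, and let $U$ be uniform on $[0,1]$. The variable
$$\langle G(w+U(y-w),\xi),\,y-w\rangle$$
has mean $f(y)-f(w)$ and second moment at most $4r^2(4L^2+\sigma^2)$. A *test* at $y$ averages $\lfloor2^{j-2}/j^3\rfloor$ fresh such variables to obtain $\hat D$. It also averages the same number of responses at $y$ to obtain $\hat g$. By Chebyshev's inequality,
$$|\hat D-(f(y)-f(w))|\le r\varepsilon,\qquad\|\hat g-\nabla f(y)\|\le\varepsilon/2,$$
except with conditional probability $O(j^{-3})$.

We allow at most $j^2$ tests, so the total number of queries is at most $2^j/j$. With probability $1-O(1/j)$, Step 1 succeeds and all tests are accurate. We work on this event.

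The point $y$ *passes* if $\hat D\le4r\varepsilon$, in which case $y\in K_Q(6r\varepsilon)$. If it fails, then $f(y)>\min_Qf+3r\varepsilon$. In that case every $x\in K_Q(r\varepsilon)$ satisfies
$$\langle\hat g,x-y\rangle\le f(x)-f(y)+r\varepsilon<0.\tag{10}$$

*Step 3: Cutting.* Start with $P=Q$. In each round, take a John ellipsoid of $P$, and translate coordinates so that $E\subset P\subset dE$. The usual volumetric bound gives a set $\mathcal N\subset(1-\tau)P$ of at most $(1+2d/\tau)^d$ points with
$$(1-\tau)P\subset\mathcal N+\tau E.$$
Test every point of $\mathcal N$.

If all points pass, return $w$ and $P$. In this case
$$(1-2\tau)P+\tau P\subset\operatorname{conv}\mathcal N+\tau P.$$
Comparing support functions gives $(1-2\tau)P\subset\operatorname{conv}\mathcal N\subset K_Q(6r\varepsilon)$.

Otherwise, take a failing point $y$ and replace $P$ by $P\cap\{x:\langle\hat g,x-y\rangle\le0\}$. By (10), the new set still contains $K_Q(r\varepsilon)$. The old set contains $y+\tau E$, and the cut bisects this ellipsoid. So the new set is a convex body, and at least a fraction $\frac12(\tau/d)^d$ of the volume has been removed.

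*Step 4: Termination.* The oscillation of $f$ on $Q$ is at most $4Lr$. By convexity, $K_Q(r\varepsilon)$ contains the copy of $Q$ contracted by the factor $\varepsilon/(4L)$ toward a minimizer of $f$ on $Q$. Thus $\operatorname{vol}P\ge(\varepsilon/(4L))^d\operatorname{vol}Q$ throughout.

There are consequently $O(j(\log j)^d)$ rounds and $O(j(\log j)^{2d})$ tests. For large $j$ this is below the limit $j^2$. On the exceptional event the limit may be reached, and the procedure then returns $w$ and the current $P$. ∎

### C.3 Proof of Lemma 4.4

In this proof, $c_d$ and $C_d$ are positive constants that depend only on $d$.

*Step 1: Volume estimates.* Let $K$ be a convex body whose John ellipsoid has semiaxes $\alpha_1\ge\dots\ge\alpha_d$. The largest $k$-dimensional ball in that ellipsoid has radius $\alpha_k$. Hence $\alpha_k\le\omega_k(K)\le d\alpha_k$.

The set $K+\rho\mathbb B$ contains an ellipsoid with semiaxes $\alpha_k+\rho$, so
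$$\operatorname{vol}(K+\rho\mathbb B)\ge c_d\prod_k\max\{\rho,\omega_k(K)\}.\tag{11}$$
The set $K\cap(z+\rho\mathbb B)$ lies in a box with sides $2\min\{\rho,d\alpha_k\}$. For $\rho'\le\rho$, this gives
$$\operatorname{vol}\bigl((K\cap(z+\rho\mathbb B))+\rho'\mathbb B\bigr)\le C_d\prod_k\max\bigl\{\rho',\min\{\rho,\omega_k(K)\}\bigr\}.\tag{12}$$

*Step 2: Separated targets.* Let $Y$ be a maximal subset of $K(\rho_q\varepsilon_j)$ with mutual distances greater than $2\rho_q$. The balls of radius $3\rho_q$ around its points cover $K(\rho_q\varepsilon_j)+\rho_q\mathbb B$. By (11),
$$\#Y\ge c_d\exp\Bigl(\sum_k\bigl|\{v\in[0,H]:v>u_k(s_j+H)\}\bigr|\Bigr).\tag{13}$$
For $y\in Y$, let $\mathcal T_y$ be the event that all calls are correct and $\|z_i-y\|\le\rho_i$ for every $i$. These events are disjoint. Each implies $\mathcal S_j$, because it places $y$ in $Q_q$.

*Step 3: Following one target.* Suppose that $y\in Q_{i-1}$ and that call $i$ is correct. Since $f(y)\le f^*+\rho_{i-1}\varepsilon_j$, we have
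$$y\in P_i,\qquad K_{Q_{i-1}}(6\rho_{i-1}\varepsilon_j)\subset K(e^2\rho_{i-1}\varepsilon_j)\cap Q_{i-1}.$$
The conditional probability that $\|z_i-y\|\le\rho_i$ is therefore $\operatorname{vol}(\rho_i\mathbb B)/\operatorname{vol}(P_i+\rho_i\mathbb B)$. For large $j$ we have $1-2\tau_j\ge1/2$. By (6) and (12), this probability is at least
$$c_d\exp\Bigl(-\sum_k\Bigl|\Bigl\{v\in\bigl[\tfrac{(i-1)H}q,\tfrac{iH}q\bigr]:v>u_k\bigl(s_j+\tfrac{(i-1)H}q-2\bigr)\Bigr\}\Bigr|\Bigr).$$

On the displayed interval, $(i-1)H/q\ge v-H/q$. Each call is correct with conditional probability at least $1/2$. Multiplying over the stages gives
$$\mathbb P(\mathcal T_y)\ge\exp\Bigl(-C_dq-\sum_k\bigl|\{v\in[0,H]:v>u_k(s_j+v-H/q-2)\}\bigr|\Bigr).\tag{14}$$

For each $k$, the set in (13) is contained in the set in (14), and their difference is the set in (8). Summing (14) over $y\in Y$ and using (13) proves the lemma. ∎
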